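# Near-Optimal Label Complexity for Active Learning with an Arbitrary Weak Labeler

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider streaming agnostic active learning in which every example carries a free weak label and true labels must be requested. Let $\nu$ be the error of the best hypothesis and $\eta$ the error of the weak labeler. We give an algorithm, Weak Labeler Layered Cover (WL-LC), that finds a hypothesis with excess error $\varepsilon$ using a number of true labels whose leading term is $O(\nu\min\{\nu,\eta\}\,\varepsilon^{-2}\ln(|\mathcal H|/\delta))$. It knows neither $\nu$ nor $\eta$ and assumes nothing about the weak labeler. This removes the error-ratio assumption of Chen et al. (2022), along with the disagreement coefficient in their leading term. An improper variant handles every class of VC dimension $d$ and star number $\mathfrak s$. Even without weak labels, it needs only $O((d+\ln\frac1\delta)\nu^2/\varepsilon^2)+\widetilde O(\min\{\mathfrak s,d/\varepsilon\})$ queries, which improves the lower-order term of Hanneke (2025) by up to a factor $d$. For $\nu,\eta\ge16\varepsilon$, we prove lower bounds that match both algorithms up to logarithmic factors, in the worst case over classes with given $d$ and $\mathfrak s$. They also separate proper from improper active learning polynomially.

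## 1 Introduction

An active learner reads unlabeled examples and pays for the labels it requests. Often a second source, such as a pre-trained model, supplies labels of unknown quality for free. We ask how many expensive (*strong*) labels are still needed when these *weak* labels are available.

Zhang and Chaudhuri (2015) train a difference classifier that predicts where the two labelers disagree. Their savings require a known class that contains a good such predictor. The WL-AC algorithm of Chen et al. (2022) avoids that class by using a doubly robust estimator, but its guarantee has three limitations.

First, WL-AC must be given a bound $\kappa$ on the ratio between the largest and smallest conditional errors of the weak labeler in the disagreement region. This ratio is infinite if the labeler is perfect at one point of the region and imperfect at another. Second, the savings depend on the largest conditional error, so a small bad region can erase them. Third, the leading term contains the disagreement coefficient $\theta$.

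For a single labeler, Hanneke (2025) has since removed $\theta$ from the leading term. His learner is improper, meaning that its output need not belong to the class. Its lower-order term contains the product of the VC dimension and the star number.

We improve on both lines of work. **(1)** WL-LC is proper, keeps the passive generalization rate, and has a leading term governed by the average error of an arbitrary weak labeler (Theorems 4.1–4.3). **(2)** Its improper variant WL-LC⁺ has the optimal leading term up to a constant for every VC class, and it replaces the product $d\mathfrak s$ by $\mathfrak s$ (Theorem 4.4). **(3)** Both bounds are minimax optimal up to logarithmic factors, so the larger lower-order term of the proper learner is necessary (Section 5).

The table compares the bounds for $\nu,\eta\ge\varepsilon$. Here $d_\delta=d+\ln(1/\delta)$ and $\Lambda=\ln(|\mathcal H|/\delta)$. The parameters $\alpha,d',w$ of earlier work are explained in Section 4.3. Logarithmic factors are omitted in the first two rows and in the last column.

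| | Extra input | Proper | Leading term | Other terms |
|---|---|---|---|---|
| Zhang and Chaudhuri | difference class | yes | $d\nu(\alpha+\varepsilon)/\varepsilon^2$ | $\theta d'\nu/\varepsilon$ |
| Chen et al. | $\kappa$ | yes | $\theta w\Lambda\nu^2/\varepsilon^2$ | at least $\theta\Lambda\nu/\varepsilon$ |
| Hanneke (no weak labels) | none | no | $d_\delta\nu^2/\varepsilon^2$ | $\min\{d\mathfrak s,d/\varepsilon\}$ |
| WL-LC | none | yes | $\Lambda\nu(\eta\wedge\nu)/\varepsilon^2$ | $\min\{\mathfrak s\nu/\varepsilon,\Lambda/\varepsilon\}$ |
| WL-LC⁺ | none | no | $d_\delta\nu(\eta\wedge\nu)/\varepsilon^2$ | $\nu/\varepsilon+\min\{\mathfrak s,d/\varepsilon\}$ |

Appendix A describes the origins of the techniques.

## 2 Preliminaries

Triples $(X,W,Y)\in\mathcal X\times\{0,1\}^2$ are drawn i.i.d. from an unknown distribution, and $P$ is the law of $X$. For a classifier $h$ and a region $C$, let
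$$\operatorname{err}(h;C)=\Pr(X\in C,\ h(X)\ne Y),\qquad \operatorname{err}(h)=\operatorname{err}(h;\mathcal X).$$
The class $\mathcal H$ has VC dimension $d\ge1$, and $\nu=\inf_{h\in\mathcal H}\operatorname{err}(h)$. As in Chen et al., we take $\mathcal H$ finite, with a minimizer $h^*$. Corollary 4.5 treats infinite classes under the usual measurability conventions.

**Weak labeling oracle.** The weak label $W$ may depend on $X$ and $Y$ in any way. We write $\eta(C)=\Pr(X\in C,\ W\ne Y)$ and $\eta=\eta(\mathcal X)$.

**Disagreement coefficient and star number.** Let $\operatorname{DIS}(V)$ be the set of points at which two members of $V$ differ, and let
$$\theta=1\vee\sup_{r\ge2\nu+\varepsilon}\frac{P(\operatorname{DIS}(\{h\in\mathcal H:P(h\ne h^*)\le r\}))}{r}.$$
Points $x_1,\dots,x_k$ form a *star* if there are $h_0,\dots,h_k\in\mathcal H$ such that, for $i,j\ge1$, $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. The star number $\mathfrak s$ is the supremum of the sizes of stars (Hanneke and Yang, 2015). It satisfies $\mathfrak s\ge d$.

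**Protocol and goal.** In round $t$ the learner sees $(X_t,W_t)$ and decides immediately whether to query $Y_t$. Given $\varepsilon,\delta\in(0,1/8]$, it must output a classifier with error at most $\nu+\varepsilon$, with probability at least $1-\delta$. The *cost* of a sequence of rounds is the sum, over those rounds, of the conditional probability of a query given the past.

**Other notations.** The symbols $O(\cdot)$ and $\lesssim$ hide universal constants. The symbol $\widetilde O$ also hides factors polylogarithmic in $d$, $\Lambda$, $1/\varepsilon$ and $1/\delta$. Put
$$L=\ln\frac{\Lambda}{\varepsilon\delta},\quad M=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\quad u_m=2^{1-m},\quad \delta_m=2^{m-M-3}\delta,\quad \Lambda_m=\ln\frac{|\mathcal H|}{\delta_m}.$$
Let $\mathcal H_m=\{h\in\mathcal H:\operatorname{err}(h)\le\nu+u_m\}$ and $D_m=\operatorname{DIS}(\mathcal H_m)$. Our local bounds use
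$$\rho_m=u_m+\max_{h,h'\in\mathcal H_m}P(h\ne h'),\qquad \nu_m=\operatorname{err}(h^*;D_m),\qquad \mu_m=\min\{\eta(D_m),\nu_m+u_m\}.$$
Every $h\in\mathcal H_m$ agrees with $h^*$ outside $D_m$, so $\operatorname{err}(h;D_m)\le\nu_m+u_m$. Wherever two classifiers differ, one of them errs. Hence
$$\rho_m\le2\nu_m+3u_m,\qquad P(D_m)\le\theta\cdot(2\nu+u_m).\tag{1}$$

## 3 WL-LC: A Layered Cover for AL with Weak Labelers

We outline the algorithm here and specify its subroutines in Appendix C.

> **Algorithm 1: WL-LC.** Set $V_1=\mathcal H$. For each block $m=1,\dots,M$, choose any $g\in V_m$, let $A_h=\{x:h(x)\ne g(x)\}$, and run three phases.
>
> *Phase 1: Layering.* Split $\operatorname{DIS}(V_m)$ into layers according to the local VC dimension of the sets $A_h$.
>
> *Phase 2: Weak label evaluation and querying.* In each layer, select a hint and query adaptively. Summing over layers gives estimates $\widehat F(A_h)$ of $\operatorname{err}(h)-\operatorname{err}(g)$.
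>
> *Phase 3: Elimination.* Set $V_{m+1}=\{h\in V_m:\widehat F(A_h)\le\min_{h'\in V_m}\widehat F(A_{h'})+u_m/4\}$.
>
> Return any member of $V_{M+1}$.

Formally, Phases 1 and 2 are the call $\mathrm{ESTIMATE}(\{A_h:h\in V_m\},u_m/8,\delta_m)$. The design rests on three ideas.

**❶ Query probabilities that track the weak labeler's mistakes.** We keep weights on the sets $A_h$. Apart from a small floor, the query probability at $x$ is proportional to the weighted fraction of sets that contain $x$. The mean of this fraction is at most $\rho_m$, however large the disagreement region is. When a query exposes a wrong hint, the sets containing that point gain weight. A potential argument then bounds the quadratic variation of every doubly robust estimate, wherever the mistakes lie.

**❷ The current hypothesis as a second hint.** In each layer we compare $W$ with $g(X)$ and use the better one as the hint. The error of $g$ on the disagreement region is at most $\nu_m+u_m$. This produces the minimum in $\mu_m$.

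**❸ High dimension occurs only on small mass.** The floor in ❶ must be proportional to the complexity of the family being estimated. The next lemma lets us use a high floor only on a small region.

**Lemma 3.1 (Layering).** *Let $\mathcal A$ be a finite nonempty family of sets and $1\le\mathfrak s<\infty$. Suppose that every set $S$ with $\{\{x\}:x\in S\}\subseteq\{A\cap S:A\in\mathcal A\}$ has at most $\mathfrak s$ points. For every $k\ge1$ there is a set $I_k$, depending only on $\mathcal A$ and $k$, that meets every $k$-point set shattered by $\mathcal A$ and satisfies*
$$P(I_k)\le1028\,\frac{\mathfrak s}{k}\,\max_{A\in\mathcal A}P(A)\quad\text{for every probability measure }P.$$

### 3.1 Improper Extension

WL-LC⁺ adds the isolation idea of Hanneke (2025). It grows a region $R$ until every set $A_h\setminus R$ has mass $O(u_m)$. A piece is added only after a short test confirms that $g$ errs on a constant fraction of it, so $P(R)=O(\nu+u_m)$. If a test fails, combining $g$ with one other hypothesis gives a classifier at least as good as $h^*$, and the algorithm stops. Otherwise it samples uniformly inside $R$ and uses the layered estimator outside.

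## 4 Theoretical guarantees

### 4.1 Generalization guarantees

**Theorem 4.1.** *For every distribution of $(X,W,Y)$, with probability at least $1-\delta$, WL-LC satisfies $h^*\in V_m\subseteq\mathcal H_m$ for all $m\le M+1$, and each block $m$ reads*
$$O\Big(\Lambda_m\Big(\frac{\rho_m}{u_m^2}+\frac{\ln(2d)}{u_m}\Big)\Big)$$
*examples. In particular, its output has error at most $\nu+\varepsilon$, and it reads $O(\Lambda(\nu/\varepsilon^2+\ln(2d)/\varepsilon))$ examples in total.*

Theorem 4.1 of Chen et al. has the same form, with an average of the error of $h^*$ on their disagreement regions in place of $\rho_m$. By (1), our bound implies a bound in terms of such a localized error. It requires no ratio $\kappa$.

### 4.2 Label complexity within each block

**Theorem 4.2.** *Let $\Gamma_m=\min\{\Lambda_mP(D_m),\ \mathfrak s\rho_mL^4\}$. On the event of Theorem 4.1, the cost of block $m$ is $O(\mathcal T_{1,m}+\mathcal T_{2,m})$, where*
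$$\mathcal T_{1,m}=\frac{\rho_m}{u_m^2}\min\{\Lambda_m\mu_m,\Gamma_m\},\qquad \mathcal T_{2,m}=\frac{\Gamma_m}{u_m}.$$

**Discussion.** The term $\mathcal T_{1,m}$ pays for correcting the hint. It counts only mistakes inside $D_m$, and only through their total probability. The term $\mathcal T_{2,m}$ pays for evaluating the hints and finding their mistakes. It does not depend on the weak labeler.

### 4.3 Total label complexity

**Theorem 4.3 (Proper learning).** *On the event of Theorem 4.1, the number of queries made by WL-LC is*
$$O\Big(\Lambda\,\frac{\nu(\eta\wedge\nu)}{\varepsilon^2}+\min\Big\{\frac\Lambda\varepsilon,\ \big(\theta\Lambda\wedge\mathfrak sL^4\big)\Big(\frac\nu\varepsilon+L^2\Big)\Big\}\Big).$$

**Theorem 4.4 (Improper learning).** *For every distribution of $(X,W,Y)$, with probability at least $1-\delta$, WL-LC⁺ outputs a classifier with error at most $\nu+\varepsilon$, reads $O(\Lambda L(\nu+\varepsilon)/\varepsilon^2)$ examples, and makes*
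$$O\Big(d_\delta\,\frac{\nu\big((\eta\wedge\nu)+\varepsilon\big)}{\varepsilon^2}+\frac\nu\varepsilon\ln\Big(2+\frac\nu\varepsilon\Big)+\min\Big\{\frac\Lambda\varepsilon,\ \mathfrak sL^5\Big\}\Big)$$
*queries.*

**Corollary 4.5 (VC classes).** *Let $\mathcal H$ be any class of finite VC dimension $d$. After a preprocessing step that makes no queries, the error and query guarantees of Theorem 4.3 (without the entry $\theta\Lambda$) and Theorem 4.4 hold with $\Lambda=d\ln(1/\varepsilon)+\ln(1/\delta)$. In particular, without any weak labeler,*
$$O\big(d_\delta\,\nu^2/\varepsilon^2\big)+\widetilde O\big(\min\{\mathfrak s,\ d/\varepsilon\}\big)\tag{2}$$
*queries suffice.*

**Comparison with WL-AC.** In terms of $\varepsilon$, the total bound of Chen et al. is
$$\widetilde O\big(\theta^*w\Lambda\,\nu^2/\varepsilon^2+\tilde\theta\Lambda(\nu/\varepsilon+1)\big).$$
Here $\theta^*$ is the disagreement coefficient over all radii and $\tilde\theta\ge\theta^*$. The factor $w$ is at least a weighted average, over blocks, of $\kappa$ times the largest conditional weak error.

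If the conditional weak error is at most $w_0$ on $D_m$, then $\mu_m\le w_0P(D_m)$, and (1) gives $\mathcal T_{1,m}\lesssim\theta w_0\Lambda_m(\nu/u_m+1)^2$. We thus recover their form of the bound with $\kappa$ replaced by $1$. The gain can be polynomial. For constant $\nu$ and $\eta=O(\varepsilon)$, Theorem 4.3 gives $O(\Lambda/\varepsilon)$ queries for every placement of the weak labeler's mistakes, whereas their bound gives no savings from weak labels when $\kappa=\infty$.

Chen et al. also compare each block with a run of Active Cover (Huang et al., 2015). We make no such run-by-run claim.

**Comparison with difference classifiers.** In Zhang and Chaudhuri (2015), $d'$ is the VC dimension of the difference class. At accuracy $u_m$, the parameter $\alpha$ bounds the mass flagged by a difference classifier that misses $O(u_m)$ of the weak labeler's mistakes on a region containing $D_m$. Therefore $\mu_m\le\alpha+O(u_m)$. Chen et al. ask how their measure of weak label quality relates to this one: each yields an upper bound on $\mu_m$. The lower-order term involving $d'$ is not comparable with ours.

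**Comparison with single-labeler learning.** The bound of Hanneke (2025) is $O(d_\delta\nu^2/\varepsilon^2)+\widetilde O(d\min\{\mathfrak s,1/\varepsilon\})$. Bound (2) has the same leading term, and its second term is smaller by up to a factor $d$. For example, when $\nu=O(\varepsilon)$, $\mathfrak s=O(d)$ and $d\le1/\varepsilon$, the bound drops from $\widetilde O(d^2)$ to $\widetilde O(d)$.

## 5 Lower bounds

In this section $\nu$ and $\eta$ are upper bounds, known to the learner, on the best error and the weak labeler's error. Let $\mathrm{QC}(\mathcal H)$ be the smallest query budget with which some learner meets the goal of Section 2 on all such distributions. Define $\mathrm{QC}^{\rm prop}(\mathcal H)$ in the same way for proper learners.

**Theorem 5.1.** *Let $16\varepsilon\le\eta\wedge\nu$, $\nu\le1/2$ and $d\ge2$.*

*(a) Every class of VC dimension $d$ and star number $\mathfrak s$ satisfies*
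$$\mathrm{QC}(\mathcal H)\gtrsim d_\delta\,\nu(\eta\wedge\nu)/\varepsilon^2+\min\{\mathfrak s,1/\varepsilon\}.$$

*(b) Let $s\ge8d$. With suprema over classes of VC dimension $d$ and star number at most $s$,*
$$\sup_{\mathcal H}\mathrm{QC}(\mathcal H)=\widetilde\Theta\Big(\frac{d\,\nu(\eta\wedge\nu)}{\varepsilon^2}+\min\Big\{s,\frac d\varepsilon\Big\}\Big),$$
$$\sup_{\mathcal H}\mathrm{QC}^{\rm prop}(\mathcal H)=\widetilde\Theta\Big(\frac{d\,\nu(\eta\wedge\nu)}{\varepsilon^2}+\min\Big\{\frac{s\nu}\varepsilon,\frac d\varepsilon\Big\}\Big).$$

By (a), in this parameter range WL-LC⁺ is optimal up to logarithmic factors for every individual class with $\mathfrak s\le1/\varepsilon$. By (b), properness has a polynomial price. For $d=2$, $\nu=\eta=\varepsilon^{2/3}$ and $s=\varepsilon^{-2/3}$, improper learners need $\widetilde O(\varepsilon^{-2/3})$ queries, while proper learners can need $\Omega(1/\varepsilon)$.

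**Remark.** The construction for the first term of (a) makes $W$ and $Y$ dependent given $X$. For proper learners this is inessential. Append $W$ to $X$ as a coordinate that all hypotheses ignore; the weak labeler becomes deterministic, and $d$, $\mathfrak s$ and $|\mathcal H|$ are unchanged. All other constructions use deterministic weak labelers.

## 6 Conclusions

A weak labeler of unknown quality replaces one factor $\nu$ in the optimal active learning rate by $\eta\wedge\nu$, with no structural assumption. Several questions remain. Our algorithms enumerate hypotheses and shattered sets, and we do not claim computational efficiency. For infinite classes, the leading term of the proper learner has an extra factor $\ln(1/\varepsilon)$, which may or may not be necessary. Our lower bounds do not cover $\eta\wedge\nu<16\varepsilon$.

## Appendix A: Related works

**Estimation with hints.** The doubly robust estimator and the pessimistic evaluation of the weak labeler come from Chen et al. (2022), who build on Wei et al. (2020). Choosing query probabilities to satisfy one variance constraint per hypothesis is the principle of Active Cover (Huang et al., 2015). Castro et al. (2023) query with probability equal to a floor plus an exponentially weighted disagreement. Their weights track losses, whereas ours track the realized variance of the hint corrections.

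**Sparsification.** Lemma 3.1 is inspired by the decomposition theorem of Brakensiek and Guruswami (2025); see also Lovett et al. (2026). Their non-redundancy is the star number with a fixed center. We borrow their combination of minimax duality with unions of independent sets, and the fact that non-redundancy is the VC dimension of the union closure (Bessiere et al., 2020). Those decompositions use entropy to bound the number of remaining sets. We instead play the game against shattered sets and bound the remaining VC dimension, which loses no logarithm and does not involve the size of the domain.

**Agnostic active learning.** Isolating a region of mass $O(\nu)$, and stopping early when a combined classifier beats $h^*$, are ideas of Hanneke (2025). The first lower bound adapts Kääriäinen (2006) and Beygelzimer et al. (2009). Without weak labels, the lower bounds $\min\{\mathfrak s,1/\varepsilon\}$ and $\min\{s,d/\varepsilon\}$ are due to Hanneke and Yang (2015). We verify that they persist with an accurate weak labeler.

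## Appendix B: Notations and tools for analysis

Fix a block and its reference hypothesis $g$. A *hint* $\phi$ is either $W$ or $g(X)$. Define
$$\sigma=2\cdot\mathbf 1[g(X)=Y]-1,\qquad \tilde\sigma=2\cdot\mathbf 1[g(X)=\phi]-1,\qquad Z=\sigma-\tilde\sigma,$$
$$F(A)=\mathbb E[\sigma\mathbf 1_A(X)],\qquad \mu(C)=\min\{\eta(C),\operatorname{err}(g;C)\}.$$
Then $|Z|=2\cdot\mathbf 1[\phi\ne Y]$ and $F(A_h)=\operatorname{err}(h)-\operatorname{err}(g)$. The function $F$ is additive over disjoint sets, and $|F(A)-F(A')|\le P(A\triangle A')$.

Each step reads fresh examples, and its guarantee is conditional on the history before it. We use four standard facts, with $\ell\ge1$.

**(T1)** Let $\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_t$. Each of the following inequalities holds for all $n$ simultaneously, with probability at least $1-e^{-\ell}$:
$$\sum_{t\le n}\xi_t\le2\sum_{t\le n}\bar\xi_t+\ell,\qquad \sum_{t\le n}\bar\xi_t\le2\sum_{t\le n}\xi_t+2\ell.$$
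This follows from Ville's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**(T2)** (Bernstein.) Suppose $|\xi|\le1$, $\mathbb E\xi^2\le p$ and $0<v\le p$. The mean of $n\ge4\ell p/v^2$ independent copies is within $v$ of $\mathbb E\xi$ with probability at least $1-2e^{-\ell}$.

**(T3)** (Sauer; Massart.) A family of VC dimension at most $k$ has at most $(N+1)^k$ traces on $N$ points, and at most $(eN/k)^k$ if $N\ge k\ge1$. For $K$ vectors $y\in\{0,1\}^N$ and uniform random signs $\zeta$, we have $\mathbb E\max_y\langle\zeta,y\rangle\le\sqrt{2N\ln K}$.

**(T4)** (Talagrand, 1994.) With probability at least $1-e^{-\ell}$, the empirical measure of $N$ i.i.d. points is within $O(\sqrt{(d+\ell)/N})$ of the true measure, uniformly over a family of VC dimension at most $d$.

**Pessimistic estimates.** The *$(v,\ell)$-estimate* of the probability $p$ of an event is $\bar p=2\hat p+v$, where $\hat p$ is its frequency on $\lceil2\ell/v\rceil$ fresh examples. By (T1), with probability at least $1-2e^{-\ell}$,
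$$p\vee v\le\bar p\le4p+2v.\tag{3}$$
Estimates computed in the same step share one sample.

## Appendix C: WL-LC and WL-LC⁺ (full versions)

> **Algorithm 2: $\mathrm{HINT}(C,v,\ell)$.** Compute $(v,\ell)$-estimates of $\eta(C)$ and $\operatorname{err}(g;C)$, querying only points of $C$. Return the smaller estimate $\bar\mu$ and the corresponding hint $\phi$.

For $v\le1$, the cost is $O(\ell P(C)/v)$. By (3), with probability at least $1-4e^{-\ell}$,
$$\Pr(X\in C,\ \phi\ne Y)\vee v\le\bar\mu\le4\mu(C)+2v.\tag{4}$$

> **Algorithm 3: $\mathrm{COVER}(\mathcal B,C,v,\ell)$**, for a finite nonempty family $\mathcal B$ of subsets of $C$.
>
> 1. Let $\bar r$ be the largest $(v,\ell)$-estimate of $P(B)$ over $B\in\mathcal B$. Obtain $(\bar\mu,\phi)$ from $\mathrm{HINT}(C,v,\ell)$.
> 2. Set $n=\lceil22\ell\bar r/v^2\rceil$, $\lambda=22\ell/(nv)$, $\beta=22\bar\mu/v$, and $\omega_1(B)=1$ for all $B$.
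> 3. For $t=1,\dots,n$, read $(X_t,W_t)$ and set
> $$a_t=\frac{\sum_B\omega_t(B)\mathbf 1_B(X_t)}{\sum_B\omega_t(B)},\qquad q_t=\min\{1,\lambda(1+\beta a_t)\}.$$
> If $X_t\in C$, draw $Q_t\sim\mathrm{Bernoulli}(q_t)$; otherwise set $Q_t=0$. Query $Y_t$ if $Q_t=1$. Update
> $$b_t=Q_t\,\mathbf 1[q_t<1,\ \phi_t\ne Y_t]\,(\lambda/q_t)^2,\qquad \omega_{t+1}(B)=\omega_t(B)\,e^{b_t\mathbf 1_B(X_t)}.$$
> 4. Return $\widehat F(B)=\frac1n\sum_t\mathbf 1_B(X_t)\,(\tilde\sigma_t+Q_tZ_t/q_t)$ for all $B\in\mathcal B$.

The next routine receives a family $\mathcal A=\{A_h\setminus R:h\in V\}$, where $g\in V\subseteq\mathcal H$ and $R$ is a possibly empty region. Such a family contains $\emptyset$ and has VC dimension at most $d$. It satisfies the hypothesis of Lemma 3.1, because any set $S$ as in that lemma is a star with $h_0=g$.

Write $D=\bigcup\mathcal A$. Every singleton in $D$ is shattered, so $D\subseteq I_1$.

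> **Algorithm 4: $\mathrm{ESTIMATE}(\mathcal A,v,\gamma)$.**
>
> 1. Let $J=\lfloor\log_2d\rfloor+1$. Partition $D$ into layers $C_0,\dots,C_{J-1}$ by placing $x$ in $C_j$ for the largest $j<J$ with $x\in I_{2^j}$.
> 2. Set
> $$N=\Big\lceil\frac{4J}v\ln\frac{4J|\mathcal H|^2}\gamma\Big\rceil,\qquad \ell_j=2^{j+1}\ln\frac{44J(N+1)}\gamma,\qquad \ell_*=\ln\frac{22|\mathcal H|}\gamma.$$
> Call $j$ *light* if $J^2\ell_j\le\ell_*$. Merge all other layers into $C_*$.
> 3. Read $N$ examples without querying. For each light $j$, form $\mathcal B_j$ by keeping one member of $\{A\cap C_j:A\in\mathcal A\}$ for each trace on these points. Let $B_j(A)$ be the representative of $A\cap C_j$.
> 4. For each light $j$, obtain $\widehat F_j$ from $\mathrm{COVER}(\mathcal B_j,C_j,v/(4J),\ell_j)$. Obtain $\widehat F_*$ from $\mathrm{COVER}(\{A\cap C_*:A\in\mathcal A\},C_*,v/2,\ell_*)$.
> 5. Return $\widehat F(A)=\widehat F_*(A\cap C_*)+\sum_{j\text{ light}}\widehat F_j(B_j(A))$.

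WL-LC⁺ replaces Phases 1 and 2 of block $m$ by the following procedure. Here $u=u_m$, and $c_0$ is the constant of Lemma F.1.

> **Algorithm 5: one block of WL-LC⁺.**
>
> 1. *Isolation.* Set $R=\emptyset$. For $i=1,2,\dots$, with $\ell^{(i)}=\ln(8i^2/\delta_m)$:
>    - Compute $(u,\ell^{(i)}+\ln|\mathcal H|)$-estimates $\bar p_h$ of $P(A_h\setminus R)$ for all $h\in V_m$. If all are at most $10u$, go to Step 2.
>    - Choose $h$ with $\bar p_h>10u$ and let $B=A_h\setminus R$. Compute the $(\bar p_h/80,\ell^{(i)})$-estimate $\bar e$ of $\operatorname{err}(g;B)$, querying only in $B$.
>    - If $\bar e\le\bar p_h/20$, halt and output the classifier equal to $h$ on $R$ and to $g$ elsewhere. Otherwise replace $R$ by $R\cup B$.
> 2. *Inside $R$.* Let $\ell=\ln(18/\delta_m)$. Obtain $(\bar\mu,\phi)$ from $\mathrm{HINT}(R,u,\ell)$, and compute the $(u,\ell)$-estimate $\bar p$ of $P(R)$. Put $n(p)=\lceil c_0(d+\ell)p\,(64/u)^2\rceil$. Estimate $F(A_h\cap R)$ by the sum of two averages:
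>    - the average of $\tilde\sigma\mathbf 1_{A_h\cap R}$ over $n(\bar p)$ examples, with no queries;
>    - the average of $Z\mathbf 1_{A_h\cap R}$ over $n(\bar\mu)$ further examples, querying those in $R$.
> 3. *Outside $R$.* Run $\mathrm{ESTIMATE}(\{A_h\setminus R:h\in V_m\},u/16,\delta_m)$. Let $\widehat F(A_h)$ be the sum of the inside and outside estimates.

## Appendix D: Guarantees of the layered estimator

### D.1 Proof of Lemma 3.1

If no $k$-point set is shattered, take $I_k=\emptyset$. Otherwise $k\le\mathfrak s$.

Consider the zero-sum game in which the maximizer chooses $A\in\mathcal A$, the minimizer chooses a shattered $k$-point set $S$, and the payoff is $|A\cap S|/k$. There are finitely many distinct payoff columns. The minimax theorem therefore gives a value $p$ and finitely supported distributions $\pi,\psi$ such that
$$\mathbb E_{A\sim\pi}|A\cap S|\ge pk\ \text{ for all }S,\qquad \mathbb E_{S\sim\psi}|A\cap S|\le pk\ \text{ for all }A.$$
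Let $I_k=\{x:\Pr_{A\sim\pi}(x\in A)\ge p\}$. The first inequality shows that $I_k$ meets every shattered $k$-point set. Markov's inequality gives $pP(I_k)\le\max_AP(A)$. It remains to prove $p\ge k/(1028\mathfrak s)$.

Let $\mathcal U$ be the family of unions of members of $\mathcal A$. If a union has trace $\{x\}$ on a set, then so does one of its members. Hence $\mathcal U$ has VC dimension at most $\mathfrak s$.

Put $t=\lceil256\mathfrak s/k\rceil\le257\mathfrak s/k$ and $N=kt$. Draw $S_1,\dots,S_t$ independently from $\psi$. Attach an independent uniform sign $\zeta_{i,x}$ to each of the $N$ pairs $(i,x)$ with $x\in S_i$, and let
$$G=\max_{U\in\mathcal U}\sum_{i=1}^t\sum_{x\in S_i}\zeta_{i,x}\mathbf 1_U(x).$$
Apply (T3) conditionally on the sets $S_i$. With $z=N/\mathfrak s\ge256$, it gives
$$\mathbb EG\le N\sqrt{2\ln(ez)/z}\le N/4.$$

For a lower bound, use shattering to choose $A_i\in\mathcal A$ with $A_i\cap S_i=\{x\in S_i:\zeta_{i,x}=1\}$. Make this choice a function of $S_i$ and its signs only. The union $\bigcup_iA_i$ covers every positive pair. It covers a negative pair $(i,x)$ only if $x\in A_j$ for some $j\ne i$. For $j\ne i$, the set $A_j$ is independent of $S_i$, so
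$$\mathbb EG\ge\frac N2-\sum_{i\ne j}\mathbb E|A_j\cap S_i|\ge\frac N2-t^2pk=N\Big(\frac12-tp\Big).$$
Comparing the two bounds gives $p\ge1/(4t)\ge k/(1028\mathfrak s)$. ∎

### D.2 Analysis of COVER

**Lemma D.1.** *Let $0<v\le1$, $\ell\ge1\vee\ln|\mathcal B|$ and $r=\max_{B\in\mathcal B}P(B)$. With probability at least $1-11|\mathcal B|e^{-\ell}$, COVER satisfies $|\widehat F(B)-F(B)|\le v$ for all $B\in\mathcal B$, reads $O(\ell(r+v)/v^2)$ examples, and has cost*
$$O\Big(\ell\Big(\frac{r\,\mu(C)}{v^2}+\frac{P(C)}v\Big)\Big).$$

*Proof.* Except with probability $(2|\mathcal B|+4)e^{-\ell}$, Step 1 satisfies (4) and $r\vee v\le\bar r\le4r+2v$. Condition on such an outcome. The bound on the number of examples follows. Also $\lambda\le v/\bar r\le1$, so $q_t\ge\lambda$ and $b_t\in[0,1]$.

*Cost.* The weights are determined by the past, so the conditional mean of $a_t$ is at most $r$. Step 3 therefore costs at most
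$$n\lambda\,(P(C)+\beta r)=22\ell P(C)/v+484\,\ell r\bar\mu/v^2.$$
Use (4) and $r\le P(C)$, and add the cost of HINT.

*Quadratic variation.* If $q_t<1$, then $\lambda a_t/q_t\le1/\beta$. Hence
$$a_tb_t\le\frac\lambda\beta\cdot\frac{Q_t}{q_t}\,\mathbf 1[X_t\in C,\ \phi_t\ne Y_t].$$
Given the past, the right side has mean at most $\lambda\bar\mu/\beta=\ell/n$. Since $a_tb_t\in[0,1]$, (T1) gives $\sum_ta_tb_t\le3\ell$ except with probability $e^{-\ell}$.

In round $t$, the total weight is multiplied by $1+a_t(e^{b_t}-1)\le e^{2a_tb_t}$. Each weight is at most the total, so for every $B$,
$$\sum_tb_t\mathbf 1_B(X_t)=\ln\omega_{n+1}(B)\le\ln|\mathcal B|+6\ell\le7\ell.\tag{5}$$

*Error from querying.* Fix $B$ and put
$$\bar y_t=\frac\lambda4\,\mathbf 1[q_t<1]\,\mathbf 1_B(X_t)Z_t,\qquad y_t=\frac{Q_t}{q_t}\,\bar y_t.$$
Then $|y_t|\le1/2$ and $y_t^2=b_t\mathbf 1_B(X_t)/4$. Given the past and $(X_t,W_t,Y_t)$, the mean of $y_t$ is $\bar y_t$.

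For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Thus, for either sign, the conditional mean of $\exp(\pm(y_t-\bar y_t)-y_t^2)$ is at most $(1\pm\bar y_t)e^{\mp\bar y_t}\le1$. Apply Markov's inequality to the product over $t$, and then use (5). Except with further probability $2|\mathcal B|e^{-\ell}$, every $B$ satisfies
$$\Big|\sum_t(y_t-\bar y_t)\Big|\le\sum_ty_t^2+\ell\le\frac{11\ell}4.$$
Rounds with $q_t=1$ contribute no querying error, so
$$\Big|\widehat F(B)-\frac1n\sum_t\sigma_t\mathbf 1_B(X_t)\Big|=\frac4{n\lambda}\Big|\sum_t(y_t-\bar y_t)\Big|\le\frac v2.$$

*Error from sampling.* By (T2), $\frac1n\sum_t\sigma_t\mathbf 1_B(X_t)$ is within $v/2$ of $F(B)$ for all $B$, except with probability $2|\mathcal B|e^{-\ell}$.

The failure probabilities sum to $(6|\mathcal B|+5)e^{-\ell}\le11|\mathcal B|e^{-\ell}$. ∎

### D.3 Analysis of ESTIMATE

**Proposition D.2.** *Let $0<v\le1$ and $0<\gamma\le1/8$. Put $r=\max_{A\in\mathcal A}P(A)$, $L_0=\ln(\ell_*/(v\gamma))$ and $\Gamma=\min\{\ell_*P(D),\ \mathfrak srL_0^4\}$. With probability at least $1-\gamma$, ESTIMATE satisfies $|\widehat F(A)-F(A)|\le v$ for all $A\in\mathcal A$, reads $O(\ell_*(r/v^2+J/v))$ examples, and has cost*
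$$O\Big(\frac r{v^2}\min\{\ell_*\mu(D),\Gamma\}+\frac\Gamma v\Big).$$

*Proof.* No subset of $C_j$ with $2^{j+1}$ points is shattered. For $j<J-1$, this holds because $C_j$ avoids $I_{2^{j+1}}$. For $j=J-1$, it holds because $2^J>d$. By (T3), and by Lemma 3.1 with $C_j\subseteq I_{2^j}$,
$$|\mathcal B_j|\le(N+1)^{2^{j+1}},\qquad 2^jP(C_j)\le1028\,\mathfrak sr.\tag{6}$$

*Accuracy.* A fixed set of mass greater than $v/(4J)$ avoids all $N$ points with probability at most $e^{-Nv/(4J)}$. Take a union bound over the at most $J|\mathcal H|^2$ sets $(A\triangle A')\cap C_j$. Except with probability $\gamma/4$, we obtain
$$|F(A\cap C_j)-F(B_j(A))|\le v/(4J)\quad\text{for all $A$ and all light $j$}.$$
By Lemma D.1 and (6), each light call fails with probability at most $\gamma/(4J)$. The call on $C_*$ fails with probability at most $\gamma/2$. If nothing fails, the total error is at most $v/2+2J\cdot v/(4J)=v$.

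*Examples.* The numbers $\ell_j$ double with $j$, so $\sum_{j\text{ light}}J^2\ell_j\le2\ell_*$. The calls therefore read $O(\ell_*(r+v)/v^2)$ examples. In addition, $N=O(J\ell_*/v)$.

*Cost.* Give each light layer $C=C_j$ the coefficient $k_C=J^2\ell_j$, and give $C=C_*$ the coefficient $k_C=\ell_*$. By Lemma D.1, the total cost is
$$O\Big(\frac r{v^2}\sum_Ck_C\,\mu(C)+\frac1v\sum_Ck_CP(C)\Big).$$
Since $d\le\log_2|\mathcal H|$, we have $J\lesssim L_0$ and $\ell_j\lesssim2^jL_0$. By (6),
$$\sum_Ck_CP(C)=\sum_{j<J}\min\{J^2\ell_j,\ell_*\}\,P(C_j)\lesssim\Gamma.$$
Because $\mu(C)\le P(C)$, this also bounds $\sum_Ck_C\mu(C)$. Finally, $k_C\le\ell_*$ and $\sum_C\mu(C)\le\mu(D)$, so that sum is also at most $\ell_*\mu(D)$. ∎

## Appendix E: Generalization and label complexity of WL-LC

We have $\sum_m\delta_m\le\delta/4$. By (T1), except with probability $\delta/4$,
$$\text{number of queries}\le2\cdot\text{total cost}+\ln(4/\delta).\tag{7}$$
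We work on the event that (7) holds and all calls to ESTIMATE succeed. It has probability at least $1-\delta$.

In block $m$ we have $\ell_*\lesssim\Lambda_m$ and $L_0\lesssim L$. Also $M\lesssim L$, $u_m\ge2^{M-m}\varepsilon$ and $\ln(1/\delta_m)\le\ln(1/\delta)+M+3-m$. Hence, for $i=1,2$,
$$\sum_m\frac{\Lambda_m}{u_m^i}\lesssim\frac\Lambda{\varepsilon^i},\qquad \sum_m\frac{d+\ln(1/\delta_m)}{u_m^i}\lesssim\frac{d_\delta}{\varepsilon^i},\qquad \sum_m\Lambda_m\lesssim\Lambda L^2.\tag{8}$$

**Proof of Theorem 4.1.** The claim $h^*\in V_m\subseteq\mathcal H_m$ holds for $m=1$. Assume it for $m$. All estimates in block $m$ are within $u_m/8$ of $\operatorname{err}(h)-\operatorname{err}(g)$. So the estimate for $h^*$ exceeds the smallest estimate by at most $u_m/4$, and $h^*$ survives. Every survivor has excess error at most $u_m/4+2u_m/8=u_{m+1}$. This completes the induction, and $u_{M+1}\le\varepsilon$.

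The number of examples follows from Proposition D.2 with $r\le\rho_m$, together with (1) and (8). ∎

**Proof of Theorem 4.2.** In block $m$ we have $D=\operatorname{DIS}(V_m)\subseteq D_m$ and $r\le\rho_m$. Since $g\in\mathcal H_m$, we also have $\operatorname{err}(g;D)\le\nu_m+u_m$, and hence $\mu(D)\le\mu_m$. Apply Proposition D.2. ∎

**Proof of Theorem 4.3.** If $u_m\le\nu$, then $\rho_m\le5\nu$ and $\mu_m\le2(\eta\wedge\nu)$. By (8), the terms $\mathcal T_{1,m}$ of these blocks sum to $O(\Lambda\nu(\eta\wedge\nu)/\varepsilon^2)$. If $u_m>\nu$, then $\rho_m\le5u_m$, so $\mathcal T_{1,m}\le5\mathcal T_{2,m}$.

For every block, (1) gives
$$\mathcal T_{2,m}\le\min\Big\{\frac{\Lambda_m}{u_m},\ \theta\Lambda_m\Big(\frac{2\nu}{u_m}+1\Big),\ \mathfrak sL^4\Big(\frac{2\nu}{u_m}+3\Big)\Big\}.$$
Sum each entry using (8), and apply (7). The additive $\ln(4/\delta)$ is dominated by each resulting bound. ∎

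## Appendix F: Analysis of WL-LC⁺ and of infinite classes

**Lemma F.1.** *There is a universal constant $c_0$ with the following property. Let $\mathcal A$ have VC dimension at most $d$. Let $(X_t,\xi_t)$ be i.i.d., with $\xi_t\in\{-1,0,1\}$ and $\Pr(\xi_t\ne0)\le p$. If $0<v\le p$ and $n\ge c_0(d+\ell)p/v^2$, then with probability at least $1-6e^{-\ell}$,*
$$\sup_{A\in\mathcal A}\Big|\frac1n\sum_{t\le n}\xi_t\mathbf 1_A(X_t)-\mathbb E[\xi_1\mathbf 1_A(X_1)]\Big|\le v.$$

*Proof.* Fix $z\in\{-1,1\}$. Let $p_z=\Pr(\xi_1=z)$, and let $N_z$ count the rounds with $\xi_t=z$. By (T2), $|N_z/n-p_z|\le v/4$ except with probability $2e^{-\ell}$. In that case $N_z\le2pn$.

Given all the $\xi_t$, these $N_z$ points are i.i.d. from the law of $X_1$ conditioned on $\xi_1=z$. By (T4), except with probability $e^{-\ell}$, the error contributed by sign $z$ is at most
$$O\big(\sqrt{N_z(d+\ell)}/n\big)+v/4.$$
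For large $c_0$ this is at most $v/2$. Add the two signs. ∎

**Lemma F.2 (Isolation).** *Suppose $V_m\subseteq\mathcal H_m$, and let $x=\nu/u$. With probability at least $1-\delta_m$, Step 1 of Algorithm 5 makes $O(x+1)$ iterations, costs $O((x+1)\ln((x+2)/\delta_m))$, and ends in one of two ways:*

1. *It outputs a classifier with error at most $\nu$.*
2. *It produces $R$ with $P(R)\le160(\nu+u)$ and $P(A_h\setminus R)\le10u$ for all $h\in V_m$.*

*Proof.* All estimates satisfy (3), except with probability $\sum_i4e^{-\ell^{(i)}}\le\delta_m$. Consider an iteration that selects $B=A_h\setminus R$, and write $p=P(B)$. From $10u<\bar p_h\le4p+2u$ we get $p>2u$. Thus $p\le\bar p_h\le5p$.

Suppose the algorithm halts. Then $\operatorname{err}(g;B)\le\bar e\le p/4$. The output differs from $h$ exactly on $B$, where it equals $g=1-h$. Its error is
$$\operatorname{err}(h)-p+2\operatorname{err}(g;B)\le\nu+u-p/2\le\nu.$$

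Suppose instead that $B$ is added to $R$. Then $\bar p_h/20<\bar e\le4\operatorname{err}(g;B)+\bar p_h/40$, so $\operatorname{err}(g;B)>p/160$. The added pieces are disjoint. Hence $P(R)\le160\operatorname{err}(g)\le160(\nu+u)$ at all times.

Each piece has mass greater than $2u$, so there are at most $80(x+1)+1$ iterations. Iteration $i$ costs at most $\lceil160\ell^{(i)}/\bar p_h\rceil\,p=O(\ell^{(i)})$. If the loop exits to Step 2, then $P(A_h\setminus R)\le\bar p_h\le10u$ for all $h\in V_m$. ∎

**Proof of Theorem 4.4.** Assume $h^*\in V_m\subseteq\mathcal H_m$. If isolation halts, Lemma F.2 gives the error guarantee. Suppose it does not.

In Step 2, apply Lemma F.1 with $v=u/64$, once to $\xi=\tilde\sigma\mathbf 1_R$ and once to $\xi=Z\mathbf 1_R/2$. Its hypotheses follow from (3) and (4). Except with probability $18e^{-\ell}=\delta_m$, the inside estimates have error at most $3u/64<u/16$. Except with probability $\delta_m$, the outside estimates have error at most $u/16$. The induction in the proof of Theorem 4.1 therefore applies. Including (7), the total failure probability is at most $3\sum_m\delta_m+\delta/4\le\delta$.

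Since $P(R)\lesssim\nu+u$ and $\mu(R)\le(\eta\wedge\nu)+u$, Step 2 costs
$$O\Big(\big(d+\ln(1/\delta_m)\big)\Big(\frac{\nu(\eta\wedge\nu)}{u^2}+\frac\nu u+1\Big)\Big).$$
In Step 3 we have $r\le10u$. By Proposition D.2, its cost is $O(E_m)$, where $E_m=\min\{\Lambda_m/u_m,\mathfrak sL^4\}$. Moreover $d+\ln(1/\delta_m)\lesssim E_m$, because $d\le\mathfrak s$ and $d\le\log_2|\mathcal H|$. Adding the cost of isolation, block $m$ costs
$$O\Big(\big(d+\ln(1/\delta_m)\big)\Big(\frac{\nu(\eta\wedge\nu)}{u_m^2}+\frac\nu{u_m}\Big)+\frac\nu{u_m}\ln\Big(2+\frac\nu{u_m}\Big)+E_m\Big).$$
Summing with (8) and applying (7) proves the query bound.

Each isolation iteration reads $O(\Lambda_mL/u)$ examples, and so does Step 3. Step 2 reads $O(\Lambda_m(\nu+u)/u^2)$. By Lemma F.2 and (8), the total is $O(\Lambda L(\nu+\varepsilon)/\varepsilon^2)$. ∎

**Proof of Corollary 4.5.** Let $\Lambda=d\ln(1/\varepsilon)+\ln(1/\delta)$. The sets $\{h\ne h'\}$ form a family of VC dimension $O(d)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), a sample of $O(\Lambda/\varepsilon)$ points meets all such sets of mass greater than $\varepsilon/2$, with probability at least $1-\delta/2$.

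Keep one hypothesis for each labeling of this sample. The resulting finite class $\mathcal H'$ has best error at most $\nu+\varepsilon/2$, and $\ln|\mathcal H'|=O(\Lambda)$ by (T3). Its VC dimension and star number are at most those of $\mathcal H$. If it has one member, output that member. Otherwise run the algorithm on $\mathcal H'$ with parameters $(\varepsilon/2,\delta/2)$.

If $\nu\ge\varepsilon$, the bounds change by constant factors. If $\nu<\varepsilon$, the terms preceding the minimum in each theorem are $O(\Lambda)$. The minimum absorbs them, since $\Lambda\le dL\le\mathfrak sL$.

For (2), take $W\equiv0$ and use $x(x+1)+x\ln(2+x)\lesssim x^2+1$ with $x=\nu/\varepsilon$. ∎

## Appendix G: Lower bounds and their analysis

In each construction, the law of $(X,W)$ is the same for all candidate distributions. The unlabeled stream can therefore be treated as internal randomness. A learner with budget $T$ then adaptively chooses at most $T$ pairs $(x,w)$ and receives a conditionally independent label for each.

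### G.1 The leading term

Let $x_0,\dots,x_k$ be shattered, with $k=d-1$. Put
$$a=\frac{\eta\wedge\nu}{\nu},\qquad \tau=\frac{8\varepsilon}{\eta\wedge\nu}\le\frac12.$$
For $z\in\{-1,1\}^k$, define a distribution as follows. The point $x_0$ has mass $1-\nu$ and labels $W=Y=0$. Each other point $x_i$ has mass $\nu/k$, and there $W$ is a fair coin. With probability $1-a$ we set $Y=W$. Otherwise $Y$ is an independent $\mathrm{Bernoulli}((1+z_i\tau)/2)$ variable.

The weak error is $\nu a/2\le\eta$. The Bayes classifier on these points is realized in $\mathcal H$ and has error at most $\nu$. Each wrong label on $x_1,\dots,x_k$ adds $\nu a\tau/k=8\varepsilon/k$ to the error. A successful output thus has at most $k/8$ wrong labels. The expected number of wrong labels is at most $k/8+\delta k\le k/4$.

Given $(x_i,w)$, the probability that $Y\ne w$ is $a(1\pm\tau)/2\in[a/4,3/4]$. Flipping $z_i$ changes it by $a\tau$. Since $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$, one query at $x_i$ contributes divergence at most $16a\tau^2$.

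Let $T_i$ count the queries at $x_i$, and draw $z$ uniformly. By the chain rule and Pinsker's inequality, the label of $x_i$ is wrong with probability at least $\frac12(1-\sqrt{8a\tau^2\,\mathbb ET_i})$. Summing over $i$ and using concavity gives
$$\frac k4\ge\frac k2\Big(1-\sqrt{8a\tau^2T/k}\Big),\qquad\text{so}\qquad T\ge\frac{k}{32a\tau^2}.$$

The learner also distinguishes $z=(1,\dots,1)$ from $-z$, with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-16a\tau^2T}$. Since $\delta\le1/8$, this implies $T\gtrsim\ln(1/\delta)/(a\tau^2)$.

Finally, $a\tau^2=64\varepsilon^2/(\nu(\eta\wedge\nu))$. This proves the first term of Theorem 5.1(a).

### G.2 A search problem

**Lemma G.1.** *There are $k$ groups of $N\ge8$ points. Each group has one hidden point, chosen uniformly and independently. A query at a hidden point returns $1$ with probability $\tau$, independently each time, and all other answers are $0$. Suppose a procedure makes at most $T$ queries, guesses one point per group, and has at least $k/2$ correct guesses in expectation. Then $T\ge kN/(32\tau)$.*

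*Proof.* Fix a group. Couple the actual run with a null run in which every answer from this group is $0$. The null run is independent of the group's hidden point and answer coins. The two runs agree until the group first returns $1$.

Suppose the actual run queries the group at most $N/(8\tau)$ times and guesses correctly. There are two possibilities.

- One of the null run's first $\lfloor N/(8\tau)\rfloor$ queries to the group would have returned $1$. Each does so with probability at most $\tau/N$, for a total of at most $1/8$.
- The runs agree throughout and the null guess is correct. This has probability at most $1/N\le1/8$.

So this event has probability at most $1/4$. At most $8\tau T/N$ groups receive more than $N/(8\tau)$ queries. Hence $k/2\le k/4+8\tau T/N$. ∎

### G.3 Proof of Theorem 5.1

The assumptions give $\varepsilon\le1/32$.

*Second term of (a).* If $\mathfrak s\le8$, it follows from the first term. Otherwise let $N=\lfloor\min\{\mathfrak s-1,1/(4\varepsilon)\}\rfloor\ge8$, and take a star with $N+1$ points. Give each of the first $N$ points mass $4\varepsilon$, and put the remaining mass on the last point. Set $W=h_0(X)$ and $Y=h_i(X)$ for a uniform hidden index $i\le N$.

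The best error is $0$ and the weak error is $4\varepsilon\le\eta$. A successful output identifies $i$. Lemma G.1 with $k=\tau=1$, applied to the answers $\mathbf 1[Y\ne W]$, gives $T\ge N/32$.

*Part (b).* The upper bounds follow from Corollary 4.5, by stopping each algorithm when it reaches its query bound. The first term of each lower bound follows from (a).

For the second terms, fix $a\le1/8$ and let $N=\lfloor\min\{s/d,1/a\}\rfloor\ge8$. The domain consists of $d$ groups of $N$ points and one extra point $x_0$. The class contains the functions that equal $1$ on exactly one point of each group and $0$ elsewhere. Its VC dimension is $d$, and its star number is at most $dN\le s$.

Give each group point mass $a/d$, and put the remaining mass on $x_0$. Generate labels as in Lemma G.1, with $Y=0$ at $x_0$, and let $W\equiv0$. The best error is $a(1-\tau)$ and the weak error is $a\tau$.

For arbitrary learners, take $a=4\varepsilon$ and $\tau=1$. A successful output errs on at most $d/4$ group points, so it identifies at least $3d/4$ hidden points. The expected number of correct guesses is at least $\frac78\cdot\frac{3d}4\ge\frac d2$. Lemma G.1 gives
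$$T\ge dN/32\gtrsim\min\{s,d/\varepsilon\}.$$

For proper learners, take $a=\nu/4$ and $\tau=8\varepsilon/\nu$. The best error is at most $\nu$, and the weak error is $2\varepsilon\le\eta$. Within a group, choosing the hidden point incurs error $(a/d)(1-\tau)$, and any other choice incurs $(a/d)(1+\tau)$. Each wrong choice therefore adds $2a\tau/d=4\varepsilon/d$. A successful proper output again identifies at least $3d/4$ hidden points, and Lemma G.1 gives
$$T\ge\frac{dN}{32\tau}\gtrsim\min\Big\{\frac{s\nu}\varepsilon,\frac d\varepsilon\Big\}.\qquad∎$$
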